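# A Short Proof of the Comparison Theorem for Generative, Discriminative, and Pseudolikelihood Estimators

Claude

*Autonomous unpublished manuscript*

## Abstract

The comparison theorem of Liang and Jordan (2008) states that, in a well-specified exponential family, a conditional likelihood is asymptotically at least as accurate as any composite likelihood with smaller neighborhoods. We show that once the estimators are linearized, the theorem follows from a three-sentence orthogonality argument that evaluates neither variance and gives the exact gap between them. We also prove the linearization and the consequences for risk, with and without misspecification. Finally, we correct a sign in the variance formula for multiple components and remove the requirement that the better estimator have only one component.

## 1. Introduction

A probabilistic model for structured prediction can be trained in several ways. One can fit the joint distribution of input and output, the distribution of the output given the input, or the distribution of each output variable given everything else (Besag, 1975). These choices differ in computational cost, and also in how much data they need (Ng & Jordan, 2002; Bouchard & Triggs, 2004).

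Liang and Jordan (2008) treat all three as composite likelihoods (Lindsay, 1988), in which each observation is contrasted with one or more neighborhoods. Their main theorem concerns a well-specified model. It says that an estimator with a single neighborhood has no larger asymptotic variance or risk than any estimator whose neighborhoods lie inside that one. We take the statements from their conference talk.

The difficulty lies in the second estimator. Its components are correlated, so its variance is not the inverse of its sensitivity, and comparing sensitivities does not suffice (Section 4). The shortest valid argument we know of uses Godambe's information inequality, which orders two information matrices and then inverts them (Section 5).

Our proof looks only at the *difference* of the two estimators. To first order, this difference is uncorrelated with the features and with every function of the large neighborhood. The first estimator is built from exactly these two ingredients. The second estimator is therefore the first plus uncorrelated noise.

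Section 2 defines the estimators. Section 3 contains the analysis, with the main proof in Section 3.2. Section 4 gives extensions, and Section 5 compares the proof with earlier ones. We use only textbook probability and linear algebra.

## 2. Exponential Family Estimators

Let $z=(x,y)$ range over a standard Borel space, and let $\phi(z)\in\mathbb R^d$ be a feature vector. The model is

$$p_\theta(dz)=\exp\{\theta^\top\phi(z)-A(\theta)\}\,\nu(dz),$$

where $\Theta=\{\theta:A(\theta)<\infty\}$ is open and nonempty. After shifting $\theta$, we may take $\nu$ to be a probability measure.

We observe $n$ i.i.d. examples from a distribution $p^*$. Expectations under $p^*$, under $p_\theta$, and over the sample are written $\mathbb E$, $\mathbb E_\theta$, and $\hat{\mathbb E}$. The model is *well-specified* if $p^*=p_{\theta^*}$ for some $\theta^*\in\Theta$.

### 2.1. Neighborhoods and Composite Likelihood

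A *component* $r$ partitions the outcomes into *neighborhoods* $r(z)$, the level sets of a measurable statistic. Conditioning on $r$ means conditioning on that statistic. We write $r\supset r'$ if the statistic of $r$ is a measurable function of that of $r'$, so that $r(z)\supset r'(z)$ for all $z$.

Fix conditional distributions $\nu(\cdot\mid r(z))$. Relative to them,

$$\log p_\theta(z\mid r(z))=\theta^\top\phi(z)-\log\int e^{\theta^\top\phi(z')}\,\nu(dz'\mid r(z)).$$

This is concave in $\theta$, with value $-\infty$ where the integral diverges. Given components $r_j$ and weights $w_j>0$, the composite likelihood estimator is

$$\hat\theta=\arg\max_\theta\hat{\mathbb E}\,m_\theta,\qquad m_\theta(z)=\sum_j w_j\log p_\theta(z\mid r_j(z)).$$

Rescaling the weights does not change $\hat\theta$, so we take $\sum_jw_j=1$. The three standard choices are:

- **Generative:** one component, whose neighborhood is the whole space.
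- **Discriminative:** one component, which fixes $x$ and lets $y=(y_1,\dots,y_\ell)$ vary.
- **Pseudolikelihood:** $\ell$ components, of which the $j$th lets only $y_j$ vary.

### 2.2. Derivatives and Assumptions

Differentiating a log-partition function gives a mean and then a variance. Hence

$$s_\theta:=\nabla m_\theta=\sum_jw_j\big(\phi-\mathbb E_\theta[\phi\mid r_j]\big),\qquad H_\theta:=-\nabla^2m_\theta=\sum_jw_j\operatorname{var}_\theta(\phi\mid r_j).$$

We study an estimator near a point $\theta^\circ$ with the following properties.

- **(A1)** $\mathbb E|\phi|^2<\infty$. On some open ball $B$ around $\theta^\circ$, the conditional normalizers are almost surely finite, and $\sum_jw_j\,\mathbb E\sup_{\theta\in B}\mathbb E_\theta[\,|\phi|^2\mid r_j]<\infty$.
- **(A2)** The *score* $s:=s_{\theta^\circ}$ has mean zero.
- **(A3)** The *sensitivity* $\Gamma:=\mathbb EH_{\theta^\circ}$ is nonsingular.

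Condition (A1) makes $s$ square-integrable and provides integrable bounds for $s_\theta$ and $H_\theta$ on $B$. It always holds for bounded features. These bounds also allow $\sum_jw_j$ to be read throughout as an integral over a jointly measurable family of components, with each log-likelihood measured from its value at $\theta^\circ$.

For a well-specified model, these conditions ask only that the estimator be consistent.

**Lemma 1 (Regularity is automatic).** *Suppose $p^*=p_{\theta^*}$. Then (A1) and (A2) hold at $\theta^\circ=\theta^*$. Moreover, $m_\theta$ is almost surely constant along $\ker\Gamma$, so (A3) holds whenever the criterion identifies $\theta$.*

*Proof.* The tower property gives (A2). Since $\Theta$ is open, $\mathbb Ee^{3a|\phi|}<\infty$ for some $a>0$. For $|h|<a$, Jensen's inequality applied to the denominator gives

$$\mathbb E_{\theta^*+h}[\,|\phi|^2\mid r]=\frac{\mathbb E[\,|\phi|^2e^{h^\top\phi}\mid r]}{\mathbb E[e^{h^\top\phi}\mid r]}\le\mathbb E[\,|\phi|^2e^{a|\phi|}\mid r]\;\mathbb E[e^{a|\phi|}\mid r].$$

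Both factors are bounded in $L^2$ uniformly in $r$, which proves (A1). Finally, if $\Gamma v=0$, then $\operatorname{var}(v^\top\phi\mid r_j)=0$ almost surely. Thus $v^\top\phi$ cancels from each conditional likelihood. ∎

## 3. Asymptotic Analysis

We first write each estimator, to first order, as a sample average. We then compare the averages, and finally pass from parameters to risk.

### 3.1. Parameter Error

Define the *influence function* and the *asymptotic variance* by

$$\psi=\Gamma^{-1}s,\qquad\Sigma=\operatorname{var}(\psi).$$

The next result is standard, as is the use of concavity in its proof (see Fahrmeir & Kaufmann, 1985; Hjort & Pollard, 1993). It does not require a well-specified model.

**Theorem 1 (Linearization).** *Under (A1)–(A3), the maximizer $\hat\theta$ exists and is unique with probability tending to one, and*

$$\hat\theta-\theta^\circ=\hat{\mathbb E}\psi+o_p(n^{-1/2}).$$

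*In particular, $\sqrt n(\hat\theta-\theta^\circ)\xrightarrow{d}\mathcal N(0,\Sigma)$.*

*Proof.* Put $\rho=n^{-1/4}$ and

$$\varepsilon_n=\|\hat{\mathbb E}H_{\theta^\circ}-\Gamma\|+\hat{\mathbb E}\sup_{|h|\le\rho}\|H_{\theta^\circ+h}-H_{\theta^\circ}\|.$$

The first term tends to zero by the law of large numbers. The mean of the second tends to zero by dominated convergence. So $\varepsilon_n=o_p(1)$. Integrating the Hessian along a segment gives

$$\big|\hat{\mathbb E}s_{\theta^\circ+h}-\hat{\mathbb E}s+\Gamma h\big|\le\varepsilon_n|h|\qquad\text{for }|h|\le\rho.\tag{1}$$

Let $\gamma>0$ be the smallest eigenvalue of $\Gamma$. Since $\hat{\mathbb E}s=O_p(n^{-1/2})$, with probability tending to one we have $\varepsilon_n<\gamma/2$ and $|\hat{\mathbb E}s|<\gamma\rho/2$. On this event, (1) gives $h^\top\hat{\mathbb E}s_{\theta^\circ+h}<0$ whenever $|h|=\rho$. The maximum of the criterion over the ball $|h|\le\rho$ is therefore attained at an interior point $\hat h$. The criterion is concave everywhere and strictly concave on the ball, so $\theta^\circ+\hat h$ is its unique global maximizer.

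The gradient vanishes there, so (1) reads $|\Gamma\hat h-\hat{\mathbb E}s|\le\varepsilon_n|\hat h|$. This gives first $|\hat h|\le2|\hat{\mathbb E}s|/\gamma$, and then $\Gamma\hat h-\hat{\mathbb E}s=o_p(n^{-1/2})$. The central limit theorem completes the proof. ∎

### 3.2. Well-Specified Case

When $p^*=p_{\theta^*}$, the score is a weighted average of the residuals $u_j=\phi-\mathbb E[\phi\mid r_j]$. By definition, these satisfy $\mathbb E[u_j\phi^\top\mid r_j]=\operatorname{var}(\phi\mid r_j)$ and $\mathbb E[u_j\mid r_j]=0$. Applying the tower property, averaging over $j$, and multiplying by $\Gamma^{-1}$ gives

$$\mathbb E[\psi\phi^\top]=I,\qquad\quad\mathbb E[\psi\mid r]=0\quad\text{whenever }r\supset r_j\text{ for all }j.\tag{2}$$

The right-hand sides do not depend on the estimator, so they cancel when we subtract one estimator from another.

**Theorem 2 (Comparison).** *Suppose the model is well-specified. Let $\hat\theta_1$ have one component $r_1$, and let $\hat\theta_2$ have components $r_{2,j}$ with arbitrary weights. If both estimators are consistent and $r_1\supset r_{2,j}$ for all $j$, then*

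$$\Sigma_2=\Sigma_1+\operatorname{var}(\psi_2-\psi_1).$$

*Hence $\Sigma_1\preceq\Sigma_2$, with equality if and only if $\psi_1=\psi_2$ almost surely.*

*Proof.* By (2), the difference $\delta=\psi_2-\psi_1$ satisfies $\mathbb E[\delta\phi^\top]=0$ and $\mathbb E[\delta\mid r_1]=0$. It is therefore uncorrelated with both $\phi$ and $\mathbb E[\phi\mid r_1]$, and so with $\psi_1=\Gamma_1^{-1}(\phi-\mathbb E[\phi\mid r_1])$. Now take variances in $\psi_2=\psi_1+\delta$. ∎

### 3.3. Risk

The risk is the expected log-loss $R(\theta)=-\mathbb E\log p_\theta(Y\mid X)$. Only differences of risks matter, and we take these inside the expectation.

Assume that (A1) also holds at $\theta^\circ$ for the discriminative component, as Lemma 1 guarantees in the well-specified case. Then $R$ is convex and, by dominated convergence, twice continuously differentiable near $\theta^\circ$. Write $g=\nabla R(\theta^\circ)$ and $J=\nabla^2R(\theta^\circ)\succeq0$.

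**Theorem 3 (Normal and fast rates).** *Under this assumption and (A1)–(A3),*

$$\sqrt n\,\big(R(\hat\theta)-R(\theta^\circ)\big)\xrightarrow{d}\mathcal N(0,g^\top\Sigma g).$$

*If $g=0$, then*

$$n\big(R(\hat\theta)-R(\theta^\circ)\big)\xrightarrow{d}L:=\tfrac12\sum_{i=1}^d\lambda_i\xi_i^2,$$

*where $\lambda_1\ge\dots\ge\lambda_d$ are the eigenvalues of $J^{1/2}\Sigma J^{1/2}$ and the $\xi_i$ are independent standard normals.*

*Proof.* Substitute $h=\hat\theta-\theta^\circ$ into

$$R(\theta^\circ+h)-R(\theta^\circ)=g^\top h+\tfrac12|J^{1/2}h|^2+o(|h|^2)$$

and apply Theorem 1. For the second claim, diagonalize the limiting variance $J^{1/2}\Sigma J^{1/2}$ of $\sqrt n\,J^{1/2}h$. ∎

**Corollary 1 (Comparison of risks).** *In the setting of Theorem 2, both excess risks are $O_p(1/n)$, and their rescaled limits satisfy*

$$\Pr(L_1>t)\le\Pr(L_2>t)\ \text{ for all }t,\qquad\mathbb EL_2-\mathbb EL_1=\tfrac12\mathbb E[\delta^\top J\delta],$$

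*where $\delta=\psi_2-\psi_1$.*

*Proof.* Here $g=-\mathbb E[\phi-\mathbb E[\phi\mid X]]=0$. By Theorem 2 and the min–max formula for eigenvalues, each $\lambda_i$ is at least as large for $\hat\theta_2$ as for $\hat\theta_1$. Using the same $\xi_i$ for both limits gives $L_1\le L_2$. The last identity follows from $\mathbb EL=\frac12\operatorname{tr}(J\Sigma)$. ∎

The neighborhoods of the three standard estimators are nested. When these estimators are consistent, two applications of the corollary give, in stochastic order,

$$L_{\text{generative}}\le L_{\text{discriminative}}\le L_{\text{pseudolikelihood}}.$$

In this case $J$ is the discriminative sensitivity, which is nonsingular. Each inequality is therefore strict in mean unless the two influence functions coincide.

### 3.4. Misspecified Case

Under misspecification, different estimators can have different limits. The discriminative estimator is special because its population criterion is $-R$.

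**Corollary 2 (Misspecification).** *Suppose the discriminative estimator $\hat\theta_{\rm d}$ and another estimator $\hat\theta$ satisfy the assumptions of Theorem 3 at $\theta_{\rm d}^\circ$ and $\theta^\circ$, respectively. Then*

$$R(\hat\theta_{\rm d})-\min R=O_p(1/n),\qquad R(\hat\theta)-R(\theta^\circ)=O_p(n^{-1/2}).$$

*If $\theta^\circ\ne\theta^\circ_{\rm d}$, then $R(\hat\theta_{\rm d})<R(\hat\theta)$ with probability tending to one.*

*Proof.* For $\hat\theta_{\rm d}$, conditions (A2) and (A3) say that $g=0$ and $J\succ0$. Thus $\theta^\circ_{\rm d}$ is the unique minimizer of the convex function $R$. All three claims now follow from Theorem 3. ∎

Some condition is needed for the strict inequality. For example, when $\ell=1$ the pseudolikelihood and discriminative estimators are identical.

## 4. Discussion and Extensions

The results above do not depend on this section. Throughout it, the model is well-specified.

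### 4.1. The Correction for Multiple Components

Recall that $s=\sum_jw_ju_j$ and $\Gamma=\sum_jw_j\mathbb E[u_ju_j^\top]$. Expanding $D:=\sum_jw_j\operatorname{var}(u_j-s)\succeq0$ gives $D=\Gamma-\operatorname{var}(s)$. Therefore

$$\Sigma=\Gamma^{-1}-\Gamma^{-1}D\,\Gamma^{-1}\preceq\Gamma^{-1}.\tag{3}$$

With one component, $D=0$ and $\Sigma=\Gamma^{-1}$.

The talk of Liang and Jordan displays $\Sigma=\Gamma^{-1}+\Gamma^{-1}C_c\Gamma^{-1}$ with $C_c\succeq0$. That formula would yield the comparison through the chain $\Sigma_2\succeq\Gamma_2^{-1}\succeq\Gamma_1^{-1}=\Sigma_1$. By (3), however, the first link points the other way.

**Example.** Let $y_1,y_2$ be uniform signs with correlation $1/2$ under $\nu$. Take $\phi=y_1+y_2$ and $\theta^*=0$, with no input. The pseudolikelihood residuals are $y_1-y_2/2$ and $y_2-y_1/2$. Giving each weight $w$ yields

$$s=\frac{w\phi}{2},\qquad\Gamma=\frac{3w}{2},\qquad\Sigma=\frac13.$$

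Thus $\Sigma<\Gamma^{-1}$ both for normalized weights ($w=1/2$) and for unit weights ($w=1$).

### 4.2. Multiple Components on Both Sides

With the correct sign, (3) removes the one-component restriction on $\hat\theta_1$.

**Theorem 4 (General comparison).** *Let $\hat\theta_1$ and $\hat\theta_2$ be consistent, with components satisfying $r_{1,i}\supset r_{2,j}$ for all $i$ and $j$. Then $\Sigma_1\preceq\Sigma_2$, and $L_1$ is stochastically no larger than $L_2$.*

*Proof.* Since $s_1=\phi-\sum_iw_{1,i}\mathbb E[\phi\mid r_{1,i}]$, the identities (2) give $\mathbb E[\psi_2s_1^\top]=I$. Hence $\mathbb E[\psi_2\psi_1^\top]=\Gamma_1^{-1}$, and

$$\Sigma_2-\Sigma_1=\operatorname{var}(\psi_2-\psi_1)+2(\Gamma_1^{-1}-\Sigma_1).$$

This is positive semidefinite by (3). The risks are compared as in Corollary 1. ∎

For instance, any mixture of the generative and discriminative criteria (Bouchard & Triggs, 2004) is at least as efficient as the discriminative estimator.

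It is not enough to assume $r_{1,j}\supset r_{2,j}$ for each $j$. In the example, make the two signs independent, so that equally weighted pseudolikelihood has $\Sigma=1/2$. Enlarging its first neighborhood to the whole space gives $\psi=(y_1+2y_2)/3$ and $\Sigma=5/9$.

### 4.3. Unidentified Parameters

A feature that depends only on $x$ makes the discriminative sensitivity singular. The proof of Theorem 2 covers this situation too.

Drop the consistency assumption, and let $P_k$ be the orthogonal projection onto the range of $\Gamma_k$. By Lemma 1, criterion $k$ depends only on $P_k\theta$. Applying Theorem 1 within $\theta^*+\operatorname{range}\Gamma_k$ shows that $P_k\hat\theta_k$ has influence function $\psi_k=\Gamma_k^+s_k$, where $\Gamma_k^+$ is the pseudoinverse. The first identity in (2) becomes $\mathbb E[\psi_k\phi^\top]=P_k$, and the second is unchanged.

A function that is constant on the large neighborhoods is constant on the small ones. So $\ker\Gamma_1\subset\ker\Gamma_2$ and $P_2P_1=P_2$. The proof of Theorem 2, applied to $\delta=\psi_2-P_2\psi_1$, now shows that $P_2\hat\theta_1$ has no larger asymptotic variance than $P_2\hat\theta_2$.

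If $\ker\Gamma_2\subset\ker J$, then $R$ depends only on $P_2\theta$, and the risk comparison follows as before. This condition always holds when $\hat\theta_2$ is the discriminative estimator.

## 5. Related Work

The framework, the comparison theorem, and the risk rates are due to Liang and Jordan (2008).

The closest earlier proof is that of the information inequality for estimating functions (Godambe, 1960; Lindsay, 1988), whose conditional form goes back to Godambe (1976). Xu, Reid and Xu (2016, Theorem 1) give a compact version for the full likelihood, including the case of equality. Adapted to Theorem 2, with $V=\operatorname{var}(s_2)$, that argument has four steps:

1. Establish $\operatorname{cov}(s_2,s_1)=\Gamma_2$.
2. Establish the information equality $\operatorname{var}(s_1)=\Gamma_1$.
3. Check that $V$ is invertible, and expand $\operatorname{var}(s_1-\Gamma_2V^{-1}s_2)$ to obtain $\Gamma_1\succeq\Gamma_2V^{-1}\Gamma_2$.
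4. Use the fact that inversion reverses the semidefinite order, and identify the two inverses with $\Sigma_1$ and $\Sigma_2$.

Both that proof and ours need Theorem 1, and both pass to risk in the same way. In between, our identities (2) play the role of step 1, and steps 2–4 are replaced by the additivity of variance for uncorrelated terms. The matrix $V$, which carries all the correlations between components, never appears.

The principle that an efficient estimator is uncorrelated with its difference from a competitor is classical, and we do not claim it. It underlies the Gauss–Markov theorem, Hausman's (1978) test, and the geometry of influence functions (Tsiatis, 2006, Chapter 3). The general theory derives identities like (2) from regularity under local alternatives, or by differentiating an unbiased estimating equation. The simplification here comes from pairing the influence functions with the raw features $\phi$, for which (2) is immediate from the definition of conditional variance.

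Li et al. (2024) show that larger masks improve efficiency when one component is drawn at random for each example. That estimator has variance exactly $\Gamma^{-1}$, so comparing sensitivities suffices. Equation (3) measures how it differs from the estimator studied here, which uses every component on every example.

## 6. Conclusion

In a well-specified exponential family, the influence functions of all consistent composite likelihood estimators have the same covariance with the features, and each has mean zero on any neighborhood containing its own. These two facts imply the comparison theorem: replacing one neighborhood by any weighted collection of smaller ones adds, to first order, uncorrelated noise to the estimate.
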